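# A Short Convergence Proof for Accelerated Gradient-Free Decentralized Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Cai, Chen, and Sayed stated a unified convergence bound for variance-reduced zeroth-order exact diffusion, EXTRA, and gradient tracking on nonconvex problems. Their proof sketch uses a transformed primal-dual state and a potential function with four terms. We give a short, complete proof that needs neither. The network is handled by one inequality for a quadratic polynomial on the unit circle, and the gradient estimator by one covariance identity. The proof covers the stochastic and finite-sum settings and every stable choice of design matrices, with explicit constants. It removes one term from the stated bound and improves the network dependence of the resulting complexities. It also specifies how small the smoothing parameter should be, and an example shows that some such restriction is necessary.**

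## I. Introduction

Zeroth-order (ZO) methods allow a network of agents to train a common model when each agent can evaluate its loss but cannot differentiate it. With $K\ge2$ agents, the problem is

$$
\min_{w\in\mathbb R^d}J(w)=\frac1K\sum_{k=1}^KJ_k(w),\qquad J_k(w)=\mathbb E\,Q_k(w;\xi_k),\tag{1}
$$

where the costs are smooth and possibly nonconvex. In the *finite-sum* setting, $\xi_k$ is uniform over $N$ local samples. In the *stochastic* setting, its distribution is arbitrary and we put $N=\infty$. Cai, Chen, and Sayed [1] solve (1) by combining coordinate-wise finite differences, the decentralized framework SUDA [2], and the GRACE estimator [3]. Their Theorem 1 gives a single bound for exact diffusion (ED), EXTRA, and adapt-then-combine gradient tracking (ATC-GT). Its proof is only sketched in [1], and we know of no complete published proof.

The sketch follows the first-order analyses [2], [3]. These introduce a tracking variable and construct a similarity transformation that makes the primal-dual dynamics contractive, and the transformation has to be estimated for each strategy. In [1], four recursions are then to be combined with three tuned weights. For gradient tracking alone, the work [4] sums separate recursions for the estimator variances, the consensus error, and the tracking error, and [5] analyzes a ZO counterpart.

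Our proof draws on a different line of work. The analysis of D² [6] reduces ED to a scalar second-order recurrence for each eigenvalue. The work [7] applies a small-gain argument to gradient tracking. Closest to our approach, [8] uses transfer functions to study the feedback loop between iterate increments and gradient increments, for deterministic strongly convex gradient tracking. More recently, [9] treats the stochastic strongly convex case by an exact convolution, and the eigenvalue ratio in (6) below also appears there. We carry this viewpoint over to nonconvex variance-reduced methods and to all the strategies at once.

**Contributions.** (i) We prove the bound of [1, Theorem 1] in a sharper form, using only elementary inequalities and Parseval's identity. There is no tracking variable, similarity transformation, potential recursion, or case distinction between strategies. (ii) We give explicit conditions on the hyperparameters, which that theorem leaves unspecified, and show that a condition on the smoothing parameter cannot be avoided. (iii) We recover the communication and query complexities of [1] with smaller powers of the inverse spectral gap.

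## II. Algorithm Description

**Notation.** A calligraphic letter denotes a block vector, such as $\mathcal X=\operatorname{col}\{x_1,\dots,x_K\}\in\mathbb R^{Kd}$, or a matrix acting on block vectors. The centroid of $\mathcal X$ is $x_c=\frac1K\sum_kx_k$, and its disagreement is $\widetilde{\mathcal X}=\mathcal X-\mathbb 1_K\otimes x_c$. For random sequences in $\mathbb R^{Kd}$ and $\mathbb R^d$, respectively, we write

$$
\|\mathcal X\|_T^2\triangleq\frac1{KT}\sum_{i=0}^{T-1}\mathbb E\|\mathcal X_i\|^2,\qquad
\|x_c\|_T^2\triangleq\frac1T\sum_{i=0}^{T-1}\mathbb E\|x_{c,i}\|^2 .
$$

Thus $\|\mathcal X\|_T^2=\|x_c\|_T^2+\|\widetilde{\mathcal X}\|_T^2$.

### A. The unified framework

Let $\mathcal W_i$ and $\mathcal G_i$ collect the local models $w_{k,i}$ and gradient estimates $g_{k,i}$. Starting from a deterministic $\mathcal W_0=\mathbb 1_K\otimes w_0$ and $\mathcal D_0=0$, the algorithms of [1] run

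$$
\mathcal W_{i+1}=\mathcal A(\mathcal C\mathcal W_i-\mu\mathcal G_i)-\mathcal B\mathcal D_i,\qquad
\mathcal D_{i+1}=\mathcal D_i+\mathcal B\mathcal W_{i+1}.\tag{2}
$$

The design matrices are functions of the communication matrix $W$. Subtracting consecutive updates eliminates the dual variable:

$$
\mathcal W_{i+1}=2\mathcal H\mathcal W_i-\mathcal A\mathcal C\mathcal W_{i-1}-\mu\mathcal A(\mathcal G_i-\mathcal G_{i-1}),\tag{3}
$$

where $2\mathcal H\triangleq I+\mathcal A\mathcal C-\mathcal B^2$. Under Assumption 4 below, (3) also holds at $i=0$ with $\mathcal W_{-1}=\mathcal W_0$ and $\mathcal G_{-1}=0$. The three strategies are as follows, with the factor $\otimes I_d$ omitted.

| Strategy | $\mathcal A$ | $\mathcal B^2$ | $\mathcal C$ | $\mathcal H$ |
|---|---|---|---|---|
| ZO-ED | $W$ | $I-W$ | $I$ | $W$ |
| ZO-EXTRA | $I$ | $I-W$ | $W$ | $W$ |
| ZO-ATC-GT | $W^2$ | $(I-W)^2$ | $I$ | $W$ |

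### B. ZO coordinate-wise strategy

For a smoothing parameter $\delta>0$, define

$$
\widehat{\nabla Q}_k(w;\xi)\triangleq\sum_{j=1}^d\frac{Q_k(w+\delta e_j;\xi)-Q_k(w-\delta e_j;\xi)}{2\delta}\,e_j,\tag{4}
$$

and let $\widehat{\nabla J}_k(w)\triangleq\mathbb E\,\widehat{\nabla Q}_k(w;\xi_k)$. One evaluation of (4) costs $2d$ function queries, whatever the value of $\delta$.

### C. ZO probabilistic variance-reduced estimator

GRACE interpolates between STORM [10] and PAGE [11], with parameters $p,\beta\in[0,1]$. The initial estimate $g_{k,0}$ averages (4) at $w_0$ over $b_0$ i.i.d. samples. At each $i\ge1$, the agents share a fresh coin $\pi_i\sim\text{Bernoulli}(p)$ and set

$$
g_{k,i}=\begin{cases}\frac1B\sum_{j=1}^B\widehat{\nabla Q}_k(w_{k,i};\xi_{k,i}^j),&\pi_i=1,\\[4pt]
(1-\beta)g_{k,i-1}+\frac1b\sum_{j=1}^b\phi_{k,i}(\xi_{k,i}^j),&\pi_i=0,\end{cases}\tag{5}
$$

where

$$
\phi_{k,i}(\xi)\triangleq(1-\beta)\big[\widehat{\nabla Q}_k(w_{k,i};\xi)-\widehat{\nabla Q}_k(w_{k,i-1};\xi)\big]+\beta\,\widehat{\nabla Q}_k(w_{k,i};\xi).
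$$

Each agent draws a fresh batch, independently of the other agents. Samples within a batch are i.i.d., except that in the finite-sum setting the batch of size $B\le N$ is drawn without replacement.

## III. Theoretical Analysis

### A. Assumptions

We work under the four assumptions of [1].

**Assumption 1.** *$J^\star\triangleq\inf_wJ(w)>-\infty$.*

**Assumption 2 (Expected smoothness).** *Each $Q_k(\cdot;\xi)$ is continuously differentiable, and*
$$\mathbb E\|\nabla Q_k(w;\xi_k)-\nabla Q_k(w';\xi_k)\|^2\le L^2\|w-w'\|^2.$$

**Assumption 3 (Bounded variance).** *$\mathbb E\nabla Q_k(w;\xi_k)=\nabla J_k(w)$ and $\mathbb E\|\nabla Q_k(w;\xi_k)-\nabla J_k(w)\|^2\le\sigma^2$.*

**Assumption 4 (Combination matrices).** *$W$ is symmetric, doubly stochastic, and primitive. The matrices $\mathcal A,\mathcal B,\mathcal C$ are polynomials in $W\otimes I_d$. Moreover, $\mathcal A$ and $\mathcal C$ are doubly stochastic, and $\mathcal B(\mathbb 1_K\otimes w)=0$ for all $w$.*

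In particular, every $J_k$ is $L$-smooth, $\|\mathcal A\|\le1$, and averaging (2) over the agents gives $w_{c,i+1}=w_{c,i}-\mu g_{c,i}$.

Fix an orthonormal eigenbasis of $W\otimes I_d$ on the subspace of vectors with zero centroid, and call its elements *modes*. On a mode, $\mathcal H$ and $\mathcal A\mathcal C$ act as real numbers $h$ and $m$. Put
$$q(z)=z^2-2hz+m,$$
and let $r$ be the largest modulus of a root of $q$. Then $|h|\le r$, and $\mathcal B^2$ acts as $q(1)$. Taking extrema over the modes, define

$$
\rho\triangleq\max r,\qquad\underline{\lambda_b^2}\triangleq\min q(1),\qquad\eta\triangleq\min\,(1-r)\frac{1-|h|}{1-h}.\tag{6}
$$

We require $\rho<1$. This is the stability condition of [2], and it is implicit in [1], whose bound divides by $1-\rho$. Factoring $q(1)$ over the roots gives

$$
0<\eta\le1-\rho,\qquad\underline{\lambda_b^2}\ge(1-\rho)^2\ge\eta^2.\tag{7}
$$

For ATC-GT, $q(z)=(z-h)^2$, so stability always holds. For ED and EXTRA, the roots are $h\pm\sqrt{h^2-h}$, so it holds exactly when all eigenvalues of $W$ exceed $-1/3$.

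If $W$ is positive semidefinite with second largest eigenvalue $\lambda$, then:

- for ED and EXTRA, $\eta=1-\sqrt\lambda\ge(1-\lambda)/2$ and $\underline{\lambda_b^2}=1-\lambda$;
- for ATC-GT, $\eta=1-\lambda$ and $\underline{\lambda_b^2}=(1-\lambda)^2$.

### B. Convergence analysis

*1) Proof outline:* We bound every error by the mean-square movement of the iterates. By (3), the disagreement is a linear filter applied to the increments of $\mathcal G_i$. By (5), these increments and the estimation error are controlled by the movement. For a small step size, this loop reduces the movement of the agents to that of the centroid, which the usual descent inequality absorbs.

*2) Main result:* Write $\nu\triangleq dL^2\delta^2$ and $\hat\sigma^2\triangleq\sigma^2+2\nu$. As in [1], let

$$
\beta'\triangleq p+\beta-p\beta,\qquad\Delta\triangleq\hat\sigma^2\Big(\frac pB\,\mathbb I(B<N)+\frac{\beta^2}b\Big).
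$$

The initialization enters through

$$
\zeta^2\triangleq\frac1K\mathbb E\|\mathcal A\widetilde{\mathcal G}_0\|^2,\qquad
\sigma_0^2\triangleq\frac1K\sum_k\mathbb E\|g_{k,0}-\widehat{\nabla J}_k(w_0)\|^2 .
$$

Finally, set

$$
\kappa\triangleq\frac{\mu^2L^2}{\eta^2}\Big(\frac6{\underline{\lambda_b^2}}+\frac{144}{Kb\beta'}\Big),\qquad
\Omega_0\triangleq J(w_0)+\mu\kappa\zeta^2+\mu\Big(\kappa+\frac1{K\beta'}\Big)\sigma_0^2 .
$$

**Theorem 1.** *Let Assumptions 1–4 hold with $\rho<1$ and $\beta'>0$, and let*

$$
0<\mu L\le\tfrac1{16}\min\big\{\eta,\sqrt{Kb\beta'}\big\}.\tag{8}
$$

*Then, for every $T\ge1$ and $\delta>0$,*

$$
\frac1T\sum_{i=0}^{T-1}\mathbb E\|\nabla J(w_{c,i})\|^2\le\frac{3(\Omega_0-J^\star)}{\mu T}+\frac{12\Delta}{\underline{\lambda_b^2}}+\frac{24\Delta}{K\beta'}+E_\delta,\tag{9}
$$

*where $E_\delta\triangleq\big(1+16\kappa+\frac{24}{Kb\beta'}\big)dL^2\delta^2$. In particular, if $\delta$ is chosen so that $E_\delta\le(\Omega_0-J^\star)/(\mu T)$, then the bound of [1, Theorem 1] holds with an absolute implied constant:*

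$$
\frac1T\sum_{i=0}^{T-1}\mathbb E\|\nabla J(w_{c,i})\|^2\le\mathcal O\Big(\frac{\Omega_0-J^\star}{\mu T}+\frac{\Delta}{(1-\rho)(1-x)\underline{\lambda_b^2}}+\frac{\Delta b}{\mu^2L^2}+\frac\Delta{K\beta'}\Big),\tag{10}
$$

*where $x=15\mu^2L^2/\underline{\lambda_b^2}<1$.*

Every sufficiently small $\delta$ meets the last condition, unless $w_0$ is already a global minimizer. The third term of (10) is not needed.

*Proof.* Define the movement $\mathcal V_i\triangleq\mathcal W_i-\mathcal W_{i-1}$, the filter input $\mathcal U_i\triangleq\mathcal A(\widetilde{\mathcal G}_i-\widetilde{\mathcal G}_{i-1})$, and the estimation error $s_{k,i}\triangleq g_{k,i}-\widehat{\nabla J}_k(w_{k,i})$. Put

$$
P\triangleq3L^2\|\mathcal V\|_T^2+2\nu,\qquad R\triangleq4\Delta+\frac{\sigma_0^2}T,\qquad Y\triangleq\frac{\zeta^2}T+3R .
$$

**Step 1: Finite differences.** The estimates in this step are standard (see, e.g., [12]). The $j$th entry of (4) is the average of $\partial_jQ_k(w+te_j;\xi)$ over $t\in[-\delta,\delta]$. By Jensen's inequality and Assumption 2, its mean-square distance from $\partial_jQ_k(w;\xi)$ is at most $L^2\delta^2/3$. Hence $\mathbb E\|\widehat{\nabla Q}_k-\nabla Q_k\|^2\le\nu/3$ at every $w$. Comparing each finite difference with the corresponding gradient gives

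$$
\|\widehat{\nabla J}_k(w)-\nabla J_k(w)\|^2\le\frac\nu3,\qquad
\mathbb E\|\widehat{\nabla Q}_k(w;\xi_k)-\widehat{\nabla J}_k(w)\|^2\le2\hat\sigma^2,\tag{11}
$$

$$
\mathbb E\|\widehat{\nabla Q}_k(w;\xi_k)-\widehat{\nabla Q}_k(w';\xi_k)\|^2\le3L^2\|w-w'\|^2+2\nu.\tag{12}
$$

By (11) and induction, all iterates and estimates have finite second moments.

**Step 2: The network.** We claim that

$$
\|\widetilde{\mathcal W}\|_T^2\le\frac{\mu^2}{\eta^2\underline{\lambda_b^2}}\|\mathcal U\|_T^2,\qquad
\|\widetilde{\mathcal V}\|_T^2\le\frac{4\mu^2}{\eta^2}\|\mathcal U\|_T^2.\tag{13}
$$

Fix a mode, write the roots of $q$ as $h\pm\omega$ with $\omega\in\mathbb C$, and let $|z|=1$. Let $M$ be the distance from $z$ to the farther root. The other root is at distance at least $1-r$. Together with the parallelogram law, this gives

$$
|q(z)|\ge(1-r)M,\qquad M^2\ge|z-h|^2+|\omega|^2 .
$$

Put $c=(1-|h|)/(1-h)\in(0,1]$. Since $|z-h|\ge1-|h|$, we have $1-h\le|z-h|/c$. Consequently,

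$$
q(1)=(1-h)^2-\omega^2\le M^2/c^2,\qquad|z-1|\le|z-h|+(1-h)\le2M/c .
$$

As $(1-r)c\ge\eta$, we conclude that

$$
|q(z)|\ge\eta\max\Big\{\sqrt{q(1)},\ \tfrac12|z-1|\Big\}\qquad(|z|=1).\tag{14}
$$

Now fix a sample path, and let $y_i$ and $u_i$ be the coordinates of $\widetilde{\mathcal W}_i$ and $\mathcal U_i$ along the mode. By (3),

$$
y_{i+1}-2hy_i+my_{i-1}=-\mu u_i,\qquad y_0=y_{-1}=0 .
$$

Replace $u_i$ by zero for $i\ge T$. This leaves $y_0,\dots,y_T$ unchanged, and the continued solution decays geometrically because $r<1$. The series $\hat y(z)=\sum_{i\ge0}y_iz^{-i}$ and $\hat u(z)=\sum_{i\ge0}u_iz^{-i}$ therefore converge on $|z|=1$, where they satisfy $q(z)\hat y(z)=-\mu z\hat u(z)$. The sequence $y_i-y_{i-1}$ has transform $(1-z^{-1})\hat y(z)$. By (14) and Parseval's identity,

$$
\sum_{i=0}^{T-1}y_i^2\le\frac{\mu^2}{\eta^2q(1)}\sum_{i=0}^{T-1}u_i^2,\qquad
\sum_{i=0}^{T-1}(y_i-y_{i-1})^2\le\frac{4\mu^2}{\eta^2}\sum_{i=0}^{T-1}u_i^2 .
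$$

Summing over the modes and taking expectations proves (13).

**Step 3: The estimator.** We claim that

$$
\|s_c\|_T^2\le\frac{R+2P/b}{K\beta'},\qquad\|\mathcal U\|_T^2\le Y+8P.\tag{15}
$$

Let $\theta_i=(1-\pi_i)(1-\beta)$. It is independent of the past, lies in $[0,1]$, and has mean $1-\beta'$. Hence $\mathbb E\theta_i^2\le1-\beta'$ and $\mathbb E(1-\theta_i)^2\le\beta'$. Both cases of (5) take the form

$$
s_{k,i}=\theta_is_{k,i-1}+n_{k,i},
$$

where $n_{k,i}$ is the batch average in (5) minus its conditional mean. Given the past and $\pi_i$, the vectors $n_{k,i}$ are centered and independent across agents.

When $\pi_i=1$, the conditional second moment of $n_{k,i}$ is at most $2\hat\sigma^2\mathbb I(B<N)/B$. This follows from (11), because sampling without replacement does not increase the variance and a full batch is exact. When $\pi_i=0$, applying (12) and (11) to the two terms of $\phi_{k,i}$ bounds it by

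$$
\frac2b\big(3L^2\|v_{k,i}\|^2+2\nu\big)+\frac{4\beta^2\hat\sigma^2}b .
$$

With the convention $n_{k,0}=s_{k,0}$, we obtain $\|\mathcal N\|_T^2\le R+2P/b$.

For all agents $k,\ell$ and all $i\ge1$,

$$
\mathbb E\langle s_{k,i},s_{\ell,i}\rangle=\mathbb E\theta_i^2\cdot\mathbb E\langle s_{k,i-1},s_{\ell,i-1}\rangle+\mathbb E\langle n_{k,i},n_{\ell,i}\rangle.\tag{16}
$$

Summing (16) with $k=\ell$ over agents and iterations gives $\beta'\|\mathcal S\|_T^2\le\|\mathcal N\|_T^2$. For $k\ne\ell$, the last term and the initial value both vanish, so the errors of different agents remain uncorrelated. Thus $\|s_c\|_T^2=\|\mathcal S\|_T^2/K$, and the first claim follows.

For the second claim, write, for $i\ge1$,

$$
g_{k,i}-g_{k,i-1}=\big[\widehat{\nabla J}_k(w_{k,i})-\widehat{\nabla J}_k(w_{k,i-1})\big]-(1-\theta_i)s_{k,i-1}+n_{k,i}.
$$

The bracket is bounded by (12) and Jensen's inequality, and $n_{k,i}$ is uncorrelated with the other two terms. Neither removing the centroid nor applying $\mathcal A$ increases the norm. Adding the term $i=0$, we get

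$$
\|\mathcal U\|_T^2\le\frac{\zeta^2}T+2P+2\beta'\|\mathcal S\|_T^2+\|\mathcal N\|_T^2\le\frac{\zeta^2}T+2P+3(R+2P)=Y+8P .
$$

**Step 4: Descent.** Let $\alpha=\mu^2L^2/\eta^2\le1/256$. The centroid recursion gives $\|\mathcal V\|_T^2\le\mu^2\|g_c\|_T^2+\|\widetilde{\mathcal V}\|_T^2$. By (13) and (15),

$$
P\le3\mu^2L^2\|g_c\|_T^2+2\nu+12\alpha(Y+8P).
$$

Since $96\alpha\le1/2$, this yields

$$
P\le6\mu^2L^2\|g_c\|_T^2+4\nu+24\alpha Y.\tag{17}
$$

As in [11], smoothness and the identity $2\langle a,g\rangle=\|a\|^2+\|g\|^2-\|g-a\|^2$ give

$$
J(w_{c,i+1})\le J(w_{c,i})-\frac\mu2\|\nabla J(w_{c,i})\|^2-\frac\mu2(1-\mu L)\|g_{c,i}\|^2+\frac\mu2\|g_{c,i}-\nabla J(w_{c,i})\|^2 .
$$

The vector in the last term equals

$$
s_{c,i}+\frac1K\sum_k\big[\widehat{\nabla J}_k(w_{k,i})-\nabla J_k(w_{k,i})\big]+\frac1K\sum_k\big[\nabla J_k(w_{k,i})-\nabla J_k(w_{c,i})\big].
$$

By (11), its squared norm is at most $3\|s_{c,i}\|^2+\nu+3L^2\|\widetilde{\mathcal W}_i\|^2/K$. Telescoping and inserting (13) and (15), we find

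$$
\|\nabla J(w_c)\|_T^2+(1-\mu L)\|g_c\|_T^2\le\frac{2(J(w_0)-J^\star)}{\mu T}+\nu+\frac{3R}{K\beta'}+\frac{3\alpha Y}{\underline{\lambda_b^2}}+6\chi P,\tag{18}
$$

where $\chi\triangleq1/(Kb\beta')+4\alpha/\underline{\lambda_b^2}$.

Substitute (17) into (18). By (7) and (8), the coefficient of $\|g_c\|_T^2$ on the right is

$$
36\mu^2L^2\chi\le36\Big(\frac1{256}+4\alpha^2\Big)<\frac12<1-\mu L,
$$

so this term is absorbed by the left side. The coefficient of $Y$ is $3\alpha/\underline{\lambda_b^2}+144\alpha\chi$, which is at most $\kappa$ because $576\alpha\le3$. The remaining terms in $\nu$ total $(1+24\chi)\nu\le E_\delta$. Therefore

$$
\|\nabla J(w_c)\|_T^2\le\frac{2(J(w_0)-J^\star)}{\mu T}+\frac{\kappa\zeta^2}T+3\Big(\kappa+\frac1{K\beta'}\Big)\Big(4\Delta+\frac{\sigma_0^2}T\Big)+E_\delta .
$$

Since $\alpha\le1/256$, we have $\kappa\le1/\underline{\lambda_b^2}+1/(K\beta')$, and (9) follows. Finally, $x\le15\alpha<1$ and $(1-\rho)(1-x)\le1$, so (9) implies (10). ∎

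**Remark 1 (The constants of [1]).** The quantity $\Delta_1$ in [1] has the same definition as $\Delta$. If $\rho$ is read as the norm of the transformed transition matrix of [2], it is at least the spectral radius in (6), which only enlarges (10).

The initial potential in [1] is
$$\mathbb E\big[J(w_0)+\gamma_1\|\boldsymbol\varepsilon_0\|^2+\gamma_2\|\mathcal S_0\|^2+\gamma_3\|s_{c,0}\|^2\big],$$
with nonnegative weights left to be chosen in the proof. In the notation of [1, (12)–(13)],
$$\mu^2K\zeta^2\le\tau^2\|\widehat{\mathcal Q}\|^2\|\mathcal B\|^2\,\mathbb E\|\boldsymbol\varepsilon_0\|^2.$$
Our $\Omega_0$ is therefore at most that potential for the weights $\gamma_1=\kappa\tau^2\|\widehat{\mathcal Q}\|^2\|\mathcal B\|^2/(\mu K)$, $\gamma_2=\mu\kappa/K$, and $\gamma_3=\mu/\beta'$.

We next check that our choices lose nothing in the complexities derived in [1]. Let CC and FQC denote the number of communication rounds and the expected number of function queries per agent that make the left side of (9) at most $\varepsilon^2\le1$. We treat $L$, $\sigma$, $J(w_0)-J^\star$, and $\frac1K\sum_k\|\nabla J_k(w_0)\|^2$ as constants. For bounded $\nu$, (11) then gives $\zeta^2=\mathcal O(1)$ and $\sigma_0^2=\mathcal O(1/b_0)$.

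**Corollary 1 (Stochastic setting).** *Let Assumptions 1–4 hold with $W$ positive semidefinite. For $T\ge\sqrt K$, choose $p=0$, $b=1$, and*

$$
\beta=\frac{K^{1/3}}{T^{2/3}},\quad\mu=\frac1{16L}\min\Big\{\eta,\frac{K^{2/3}}{T^{1/3}}\Big\},\quad b_0=\Big\lceil\frac{T^{1/3}}{K^{2/3}}\Big\rceil,\quad\delta\le\frac\beta{L\sqrt d}.
$$

*Then, with $a=3/4$ for ZO-ED/EXTRA and $a=3/2$ for ZO-ATC-GT,*

$$
CC=\mathcal O\Big(\frac{\varepsilon^{-3}}K+\frac{\varepsilon^{-2}}{(1-\lambda)^2}+\frac{\sqrt K\varepsilon^{-3/2}}{(1-\lambda)^a}\Big),\qquad FQC=\mathcal O(d\cdot CC).
$$

*Proof.* Condition (8) holds, and together with (7) it gives $\kappa\le\eta^{-2}$. Also, $b_0K\beta T\ge(KT)^{2/3}$. The first term of (9) is therefore $\mathcal O\big((KT)^{-2/3}+1/(\eta^2T)\big)$.

Both $\Delta$ and $\nu$ are $\mathcal O(\beta^2)$. Since $\kappa\le1/\underline{\lambda_b^2}+1/(K\beta)$ and $\underline{\lambda_b^2}\le1$, the other terms are $\mathcal O(\beta/K+\beta^2/\underline{\lambda_b^2})$. The right side of (9) is thus

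$$
\mathcal O\Big(\frac1{(KT)^{2/3}}+\frac1{(1-\lambda)^2T}+\frac{K^{2/3}}{\underline{\lambda_b^2}\,T^{4/3}}\Big).
$$

Solving for $T$ gives CC. Each agent makes at most $2db_0+4dT=\mathcal O(dT)$ queries. ∎

**Corollary 2 (Finite-sum setting).** *Let Assumptions 1–4 hold with $W$ positive semidefinite and $N\ge K$. Put $a=1$ for ZO-ED/EXTRA and $a=4/3$ for ZO-ATC-GT. Choose $B=N$, $\beta=0$, and*

$$
b=b_0=\big\lceil\sqrt{N/K}\big\rceil,\quad p=\frac1{\sqrt{NK}},\quad\mu=\frac{\eta^a}{16L},\quad\delta=\frac1{\sqrt{dT}}.
$$

*Then*

$$
CC=\mathcal O\Big(\frac{\varepsilon^{-2}}{(1-\lambda)^a}\Big),\qquad FQC=\mathcal O\Big(\frac{d\sqrt N\,\varepsilon^{-2}}{\sqrt K(1-\lambda)^a}\Big).
$$

*Proof.* Here $Kb\beta'\ge1$, so (8) holds and $\sigma_0^2/(K\beta')=\mathcal O(1)$. Moreover, $\Delta=0$, $\nu=L^2/T$, and
$$\kappa=\mathcal O\big(1+\eta^{2a-2}/\underline{\lambda_b^2}\big)=\mathcal O(\eta^{-a}).$$
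The right side of (9) is therefore $\mathcal O(\eta^{-a}/T)$. Each round uses at most $2d(pN+2b)=\mathcal O(d\sqrt{N/K})$ queries per agent in expectation. ∎

The table compares the exponents of $1/(1-\lambda)$ with those in [1, Corollaries 1–4].

| Term | ED/EXTRA in [1] | ED/EXTRA here | ATC-GT in [1] | ATC-GT here |
|---|---|---|---|---|
| Stochastic, $\varepsilon^{-2}$ | 2 | 2 | 3 | 2 |
| Stochastic, $\varepsilon^{-3/2}$ | 3/2 | 3/4 | 9/4 | 3/2 |
| Finite-sum, $\varepsilon^{-2}$ | 2 | 1 | 3 | 4/3 |

## IV. An Example on the Smoothing Parameter

The descent inequality [1, (14)] contains a bias term of order $dL^2\delta^2$, but (10) has no separate term of this kind. The following example shows that the hyperparameter conditions for (10) must restrict $\delta$.

Fix $\delta>0$, start at $w_0=0$, and give every agent the loss

$$
Q_k(w;\xi)=\frac{L\delta^2}{\pi^2}\sum_{j=1}^d\sin\frac{\pi\langle w,e_j\rangle}\delta .
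$$

Assumptions 1–3 hold. The loss has period $2\delta$ in each coordinate, so (4) vanishes identically and the iterates never move. Hence

$$
\|\nabla J(w_{c,i})\|^2=\frac{dL^2\delta^2}{\pi^2}\qquad\text{for all }i .
$$

Now take the finite-sum setting with $B=N$, $\beta=0$, and $p>0$. Then $\Delta=0$, and the initial potential equals $J(0)$ for any weights. The right side of (10) tends to zero as $T\to\infty$, while the left side does not. The same losses show that the $T$-independent $\delta$ in [1, Corollaries 1–2] cannot guarantee arbitrary accuracy. This is why $\delta$ decreases with $T$ in Corollary 1, at no cost in queries.

For fixed $\delta$, our proof matches this error floor up to a constant if the step size is reduced by a factor $\sqrt d$. Indeed, the integral representation in Step 1 also bounds the left side of (12) by $dL^2\|w-w'\|^2$. We may therefore run Steps 3 and 4 with $P=3dL^2\|\mathcal V\|_T^2$, replacing $L$ by $\sqrt dL$ in (8), $\alpha$, and $\kappa$. The term $4\nu$ disappears from (17), and (9) holds for every $\delta$ with $E_\delta=dL^2\delta^2$.

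## V. Conclusion

We proved the unified bound of [1] from the polynomial inequality (14), the covariance identity (16), and the standard descent inequality. The decentralized strategy enters only through the roots of a quadratic, so ED, EXTRA, and ATC-GT need no separate treatment. The argument also gives explicit hyperparameter conditions and better dependence on the spectral gap. Step 2 uses no property of the gradient estimator, which makes randomized ZO estimators a natural next application.
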